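\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\B}{\mathcal B}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\LW}{\mathrm D^{\alpha}_{-\infty}}
\newcommand{\Int}{\mathrm I}
\newcommand{\Hill}{\mathbf H^{(\alpha)}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Floquet Theorem and Exact Hill-Type Stability Criteria\\ for Linear Time-Periodic Fractional-Order Systems}
\author{Claude}
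\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear time-periodic systems with a Liouville-Weyl derivative of order $\alpha\in(0,1)$, a bounded measurable system matrix and a bounded continuous history. Haacker et al.\ showed that a solution of Floquet form, whose exponent has non-negative real part, produces an eigenvalue of a fractional Hill matrix. We prove that this matrix governs \emph{all} solutions. Off the branch cuts it has finitely many groups of eigenvalues, and every solution is exactly a finite sum of Floquet terms plus a contour integral of Floquet terms. The system is asymptotically stable if and only if no eigenvalue has non-negative real part, and the sharp decay rate is then $t^{-\alpha}$. We also characterize Lyapunov stability, including the case of an eigenvalue at the branch point, and determine the spectrum of the monodromy operator. Finally, we show that real planar systems can have any prescribed finite set of positive numbers among their Floquet exponents, and can be exponentially unstable although the Caputo system with lower bound zero is asymptotically stable.

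\medskip\noindent\textbf{Keywords:} Liouville-Weyl derivative, Caputo derivative, periodic coefficients, Floquet theorem, Hill matrix, algebraic decay.
\end{abstract}

\noindent Notation:
\begin{itemize}[label=$\cdot$,itemsep=0pt]
\item The order $\alpha\in(0,1)$ and the period $T>0$ are fixed, and $\omega=2\pi/T$. Powers are principal values, with $0^\alpha=0$. The letter $C$ denotes constants that may change from line to line.
\item $|\cdot|$ is the Euclidean norm or the induced matrix norm, and $\|\cdot\|_\infty$ is the supremum norm.
\item $\B$ is the Banach space of bounded continuous functions $(-\infty,0]\to\C^n$.
\item $C_T$, $L^q_T$ and $H^\alpha_T$ are the spaces of continuous, Lebesgue and Sobolev functions of period $T$. Norms and convolutions of periodic functions refer to the measure $\mathrm dt/T$ on one period.
\item For $0\le\beta<1$, $Y_\beta$ is the Banach space of everywhere defined, measurable, $T$-periodic functions with finite norm $\sup_{0<t\le T}t^\beta|u(t)|$.
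\item $p_k$ is the $k$-th Fourier coefficient of a periodic function $p$, and $Pp=p_0$ is its mean. Vectors in $\C^n$ are identified with constant functions.
\end{itemize}

\section{Introduction}

This paper determines the form of the solutions of linear time-periodic fractional-order differential equations (LTP-FODEs) $\LW y=J(t)y$. From this form we derive stability conditions on the Hill matrix that are both necessary and sufficient.

For time-invariant fractional-order systems, asymptotic stability is decided by the arguments of the eigenvalues of the system matrix \cite{Matignon,Diethelm}. This criterion extends to equilibria of nonlinear systems \cite{CongStable,CongUnstable} and to small time-dependent perturbations \cite{CongSmall}. Periodic solutions require a derivative with lower bound $-\infty$; their bifurcation from equilibria was recently studied in \cite{Yu}. Linearization along such a solution gives an LTP-FODE whose time dependence need not be small. Floquet forms built from Mittag-Leffler functions were proposed in \cite{Rezazadeh,Iomin}. As explained in \cite{Haacker}, the first rests on an approximation and the second gives no asymptotic information.

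Floquet theory is better developed for first-order equations with memory, see \cite{Traversa} and the characteristic operators of Lentjes and de Wolff \cite{Lentjes}, which cover equations with infinite delay. The difficulty in the fractional-order case is that the memory kernel is not integrable and its symbol $\lambda^\alpha$ has a branch point on the stability boundary.

The closest earlier work is that of Haacker, Leine, Chaudhary, Diethelm, Schmidt and Hashemishahraki \cite{Haacker}, who introduced the initial value problem and the fractional Hill matrix used here. Their main result \cite[Theorem 4]{Haacker} is a necessary condition. If a solution has the form $e^{\lambda t}p(t)$ with $\re\lambda\ge0$, and if $J$ and $p$ satisfy certain regularity assumptions, then the Fourier coefficients of $p$ solve the Hill eigenvalue problem. Other solutions are not addressed. Their paper ends with three questions: whether the absence of eigenvalues with $\re\lambda\ge0$ implies stability, how the stability of the Caputo and Liouville-Weyl systems is related, and how to obtain a monodromy operator and its multipliers.

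Our aim is to replace this necessary condition by a description of every solution. For bounded measurable $J$ and bounded continuous histories we prove the following.
\begin{itemize}[itemsep=0pt]
\item Every solution has an exact Floquet representation for all $t>0$, whose discrete exponents are the Hill eigenvalues off the branch cuts, including those in the left half-plane (Theorem \ref{thm_floquet}).
\item Asymptotic stability and Lyapunov stability are each equivalent to a condition on the Hill matrix. No critical case is excluded (Theorem \ref{thm_stab}).
\item Asymptotic stability is equivalent to the decay of the Caputo solutions for all lower bounds, but not for a single lower bound (Theorem \ref{thm_caputo}).
\item The number of unstable Floquet exponents is finite, but cannot be bounded in terms of the dimension (Theorem \ref{thm_many}).
\end{itemize}
Together with Proposition \ref{prop_mono} on the monodromy operator, these results answer the three questions of \cite{Haacker} for linear systems.

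The tools have well-known origins. We use the Floquet-Gelfand transform \cite{Kuchment}, the diffusive representation of fractional kernels \cite{Montseny} and analytic Fredholm theory \cite{GGK}. The plan of separating Floquet poles from a branch cut follows work on time-periodic Schr\"odinger equations by Costin, Costin and Lebowitz \cite{Costin} and by Galtbayar, Jensen and Yajima \cite{Galtbayar}, where the branch point is a square root.

Section \ref{sec_prelim} fixes the setting and Section \ref{sec_inverse} studies the inverse of the Hill matrix. The Floquet theorem is proved in Section \ref{sec_floquet} and applied to stability in Section \ref{sec_stab}. Section \ref{sec_compare} compares the results with Caputo and first-order systems, and Section \ref{sec_outlook} lists what remains open.

\section{Preliminaries}\label{sec_prelim}

\subsection{Liouville-Weyl Initial Value Problems}

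Let $g_\beta(t)=t^{\beta-1}/\Gamma(\beta)$ for $t>0$ and $g_\beta(t)=0$ for $t\le0$, and let $\Int^\beta u(t)=\int_0^tg_\beta(t-\tau)u(\tau)\dd\tau$. The Liouville-Weyl derivative is $\LW y(t)=\int_{-\infty}^tg_{1-\alpha}(t-\tau)y'(\tau)\dd\tau$. We use it in integrated form, which needs no differentiability. If $y$ is continuous and bounded near $-\infty$, then $\LW y=\xi$ on an interval means that
\begin{equation}\label{eq_weak}
\int_{-\infty}^t\bigl[g_{1-\alpha}(t-\tau)-g_{1-\alpha}(s-\tau)\bigr]y(\tau)\dd\tau=\int_s^t\xi(\tau)\dd\tau
\end{equation}
for all $s\le t$ in that interval. The kernel in brackets is integrable.

Throughout, $J:\R\to\C^{n\times n}$ is measurable, bounded and $T$-periodic, and $\rho=\|J\|_\infty^{1/\alpha}$. For a history $y_0\in\B$ we study
\begin{equation}\label{eq_ivp}
\LW y(t)=J(t)y(t),\quad t\ge0,\qquad y(t)=y_0(t),\quad t\le0.
\end{equation}
For $s=0$ the left-hand side of \eqref{eq_weak} equals $\Int^{1-\alpha}y-\Int^1h$, where
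\begin{equation}\label{eq_h}
h(t)=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty(t+s)^{-1-\alpha}y_0(-s)\dd s,\qquad |h(t)|\le\|y_0\|_\infty\,g_{1-\alpha}(t).
\end{equation}
Since $\Int^{1-\alpha}$ is injective, \eqref{eq_ivp} is equivalent to
\begin{equation}\label{eq_volterra}
y=\Int^\alpha(Jy+h)\quad\text{on }(0,\infty).
\end{equation}
The function $\Int^\alpha h$ is continuous and bounded by $\|y_0\|_\infty$. It tends to $y_0(0)$ as $t\downarrow0$, because $h/g_{1-\alpha}$ does. Picard iteration therefore gives a unique solution, and
\begin{equation}\label{eq_apriori}
|y(t)|\le E_\alpha(\|J\|_\infty t^\alpha)\|y_0\|_\infty\le Ce^{\rho t}\|y_0\|_\infty,\qquad t\ge0,
\end{equation}
where $E_\alpha$ is the Mittag-Leffler function. A constant history $v$ gives $h=g_{1-\alpha}v$, and \eqref{eq_volterra} becomes the Caputo problem $y=v+\Int^\alpha(Jy)$.

\begin{definition}
System \eqref{eq_ivp} is \emph{stable} if $\sup_{t\ge0}|y(t)|\le C\|y_0\|_\infty$ for all $y_0\in\B$. It is \emph{asymptotically stable} if, in addition, every solution tends to zero.
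\end{definition}

In \cite{Haacker} the history belongs to the subspace $X\subset\B$ of locally absolutely continuous functions whose derivative is bounded near $0$. Integration by parts shows that the forcing term used there is $g_{1-\alpha}y_0(0)-h$, so the solutions considered there satisfy \eqref{eq_volterra}. Piecewise linear interpolation on a locally finite grid shows that $X$ is dense in $\B$. By \eqref{eq_apriori}, both stability notions are thus unchanged if $\B$ is replaced by $X$.

\subsection{The Fractional Hill Matrix}

The fractional Hill matrix $\Hill_\infty(\lambda)$ of \cite{Haacker} has the blocks $J_{j-k}-\delta_{jk}(\lambda+ik\omega)^\alpha I$, $j,k\in\Z$. Put
\[
\Omega=\C\setminus\bigl((-\infty,0]+i\omega\Z\bigr),\qquad S=\{\lambda:-\omega/2<\im\lambda\le\omega/2\}.
\]
For $\lambda\in\Omega\cup i\omega\Z$ let $D(\lambda)$ multiply the $k$-th Fourier coefficient by $(\lambda+ik\omega)^\alpha$. Then $-\Hill_\infty(\lambda)$ is the matrix of
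\[
L(\lambda)=D(\lambda)-J:\ H^\alpha_T\to L^2_T .
\]

\begin{definition}
The set $\Sigma$ of \emph{Hill eigenvalues} consists of those $\lambda\in\Omega\cup i\omega\Z$ for which $\Hill_\infty(\lambda)\mathbf p=0$ has a square-summable solution $\mathbf p\ne0$. Equivalently, $\ker L(\lambda)\neq\{0\}$.
\end{definition}

An index shift gives $\Sigma+i\omega=\Sigma$, so each group of eigenvalues has one member in $S$.

\begin{lemma}\label{lem_symbol}
Let $\re\lambda\ge0$, $p\in C_T$ and $\varphi\in L^2_T$. Then $\LW(e^{\lambda t}p)=e^{\lambda t}\varphi$ holds on $[0,\infty)$, or equivalently on $\R$, if and only if $\varphi_k=(\lambda+ik\omega)^\alpha p_k$ for all $k$.
\end{lemma}

\begin{proof}
Shifts by multiples of $T$ show that the two intervals give the same condition. The pairs $(p,\varphi)$ that satisfy it form a closed, translation invariant subspace of $C_T\times L^2_T$. A pair lies in such a subspace if and only if all its Fourier components do, by averaging of translates and Fej\'er's theorem. It remains to note that $\LW e^{zt}=z^\alpha e^{zt}$ in the sense of \eqref{eq_weak}. For $\re z>0$ this is a direct computation, and dominated convergence extends it to $\re z=0$.
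\end{proof}

We will use the analytic Fredholm theorem \cite[Section XI.8]{GGK} in the following form. Let $F$ be a holomorphic family of compact operators on a Banach space, defined on a connected open set, and let $I-F$ be invertible at one point. Then $I-F$ is invertible outside a set without accumulation points in the domain, and its inverse is meromorphic with principal parts of finite rank.

\section{The Inverse Hill Matrix: Poles and Branch Cut}\label{sec_inverse}

Let $u$ be a function on $(0,\infty)$ that is integrable near $0$ and grows at most exponentially. Extend it by zero and define, for large $\re\lambda$, the $T$-periodic function
\[
\hat u(\lambda)(t)=T\sum_{m\in\Z}e^{-\lambda(t+mT)}u(t+mT).
\]
Its $k$-th Fourier coefficient is $\tilde u(\lambda+ik\omega)$, where $\tilde u$ is the Laplace transform. The transform commutes with multiplication by $J$ and turns convolution on the half-line into periodic convolution. The function $e^{\lambda t}\hat u(\lambda)(t)$ has period $i\omega$ in $\lambda$, and termwise integration gives, for large $\sigma$,
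\begin{equation}\label{eq_inversion}
u(t)=\frac1{2\pi i}\int_{\sigma-i\omega/2}^{\sigma+i\omega/2}e^{\lambda t}\hat u(\lambda)(t)\dd\lambda,\qquad t>0 .
\end{equation}

With $c_\alpha=\sin(\alpha\pi)/\pi$, both $g_\alpha$ and $h$ are superpositions of decaying exponentials:
\begin{equation}\label{eq_diffusive}
g_\alpha(t)=c_\alpha\int_0^\infty e^{-rt}r^{-\alpha}\dd r,\qquad
h(t)=c_\alpha\int_0^\infty e^{-rt}\,r^\alpha\!\int_0^\infty e^{-rs}y_0(-s)\dd s\dd r .
\end{equation}
The next lemma therefore applies to $g_\alpha$ with $\beta=1-\alpha$, and to $g_{1-\alpha}$ and $h/\|y_0\|_\infty$ with $\beta=\alpha$.

\begin{lemma}\label{lem_cont}
Let $0<\beta<1$ and $u(t)=\int_0^\infty e^{-rt}\psi(r)\dd r$ with $|\psi(r)|\le r^{\beta-1}$. Then
\begin{equation}\label{eq_cont}
\hat u(\lambda)=\int_0^\infty\mathsf e_{\lambda+r}\,\psi(r)\dd r,\qquad \mathsf e_w(t)=\frac{Te^{-wt}}{1-e^{-wT}}\quad(0<t\le T),
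\end{equation}
continues $\hat u$ to a holomorphic function $\Omega\to Y_\beta$. The following hold, with bounds independent of $\psi$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item For $|\im\lambda|<\omega$ we have $\hat u=\tilde u+u^\flat$. Here $u^\flat$ is holomorphic and locally bounded on this whole strip with values in $Y_\beta$, and $\tilde u(\lambda)=\int_0^\infty(\lambda+r)^{-1}\psi(r)\dd r$ satisfies $|\tilde u(\lambda)|\le C|\lambda|^{\beta-1}$ for $|\arg\lambda|\le3\pi/4$.
\item Let $\varepsilon>0$. As $\re\lambda\to-\infty$, uniformly for $\varepsilon\le|\im\lambda|\le\omega/2$, we have $\|\hat u(\lambda)\|_{Y_\beta}=O(|\lambda|)$ and $\|\hat u(\lambda)\|_{L^1_T}\to0$.
\end{enumerate}
\end{lemma}

The proof is deferred to Appendix \ref{app}. For $\lambda\in\Omega$ let $K(\lambda)$ be convolution with $\hat g_\alpha(\lambda)$. By the identity theorem its Fourier multipliers are $(\lambda+ik\omega)^{-\alpha}$, so $K(\lambda)=D(\lambda)^{-1}$. Where it exists, the inverse of $L(\lambda)$ is
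\begin{equation}\label{eq_R}
R(\lambda)=\bigl(I-K(\lambda)J\bigr)^{-1}K(\lambda).
\end{equation}
To treat the cut, let $K_*(\lambda)$ be convolution with $1+g_\alpha^\flat(\lambda)$. This replaces the multiplier $\lambda^{-\alpha}$ by $1$, and $K_*$ is holomorphic for $|\im\lambda|<\omega$. Put
\[
V(\zeta)=J+(1-\zeta)P,\qquad A(\lambda,\zeta)=I-K_*(\lambda)V(\zeta).
\]
For $\lambda\in\Omega\cup\{0\}$ with $|\im\lambda|<\omega$ we then have
\begin{equation}\label{eq_A}
K_*(\lambda)L(\lambda)=A(\lambda,\lambda^\alpha),\qquad R(\lambda)=A(\lambda,\lambda^\alpha)^{-1}K_*(\lambda).
\end{equation}

We record three properties of convolution with a kernel in $Y_{1-\alpha}$, such as $K$ or $K_*$.
\begin{enumerate}[label=(K\arabic*),itemsep=0pt]
\item It is compact on $L^2_T$ and on $Y_0$, and maps $Y_0$ into $C_T$. To see this, approximate the kernel in $L^1_T$ by trigonometric polynomials.
\item It maps $Y_\alpha$ into $Y_0$, with norm at most $C$ times the $Y_{1-\alpha}$-norm of the kernel. Indeed, $\int_0^t(t-s)^{\alpha-1}s^{-\alpha}\dd s$ and $\int_t^T(t+T-s)^{\alpha-1}s^{-\alpha}\dd s$ are both at most $1/c_\alpha$.
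\item There is an integer $m_0$ such that a product of $m_0$ such convolutions, interlaced with factors $J$ or $V$, maps $L^1_T$ boundedly into $C_T$. This follows from Young's inequality, since $Y_{1-\alpha}\subset L^q_T$ for some $q>1$.
\end{enumerate}
As $K_*:L^2_T\to H^\alpha_T$ is an isomorphism, (K1) and \eqref{eq_A} show that $L(\lambda)$ is a Fredholm operator of index zero.

We also need an elementary fact. Let $F(\lambda,\zeta)$ be holomorphic near $(0,0)$ with values in a Banach space. Only finitely many of the exponents $j+\alpha k$, with integers $j,k\ge0$, lie below any given bound. Collecting equal exponents in the Taylor series, we see that either $F(\lambda,\lambda^\alpha)\equiv0$ or
\begin{equation}\label{eq_leading}
F(\lambda,\lambda^\alpha)=\lambda^\nu\bigl(F_0+o(1)\bigr)\quad(\lambda\to0,\ |\arg\lambda|<\pi)\qquad\text{with }\nu\ge0,\ F_0\ne0 .
\end{equation}

\begin{proposition}\label{prop_R}\leavevmode
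\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $L(\lambda)u\in Y_0$, then $u\in C_T$.
\item The set $\Sigma\cap S$ is finite and lies in $|\lambda|\le\rho$. The family $R(\lambda):Y_\alpha\to Y_0$ is meromorphic on $\Omega$. Its poles are exactly the points of $\Sigma\cap\Omega$, and its principal parts have finite rank.
\item For some $\nu\ge0$, $\|R(\lambda)\|_{Y_\alpha\to Y_0}=O(|\lambda|^{-\nu})$ as $\lambda\to0$. If $0\notin\Sigma$, then $R(\lambda)=R(0)+O(|\lambda|^\alpha)$ in the same norm.
\item In the limit of Lemma \ref{lem_cont}(b), $\|R(\lambda)\|_{Y_0\to Y_0}=O(1)$ and $\|R(\lambda)\|_{Y_\alpha\to Y_0}=O(|\lambda|)$.
\item For $\lambda\notin\Sigma$ in a bounded part of $S\cap\Omega$, or of a slightly wider strip,
\[
\|R(\lambda)\varphi\|_{Y_0}\le C\bigl(\|\varphi\|_{Y_0}+\|R(\lambda)\varphi\|_{L^2_T}\bigr),\qquad
\|R(\lambda)\|_{Y_\alpha\to Y_0}\le C\bigl(1+\|R(\lambda)\|_{Y_0\to Y_0}\bigr).
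\]
\end{enumerate}
\end{proposition}

\begin{proof}
We may take $|\im\lambda|<\omega$. If $L(\lambda)u=\varphi$, then $u=K_*\varphi+K_*Vu$. Iterating this identity $m_0$ times and using (K1) and (K3) gives (a) and the first bound in (e). In particular, $I-KJ$ and $A(\lambda,\lambda^\alpha)$ have the same kernel on $Y_0$ as on $L^2_T$. They are thus invertible on either space exactly when $\lambda\notin\Sigma$. The second bound in (e) follows from $R=K_*+RVK_*$ and (K2).

For $\lambda\in S\cap\Omega$ the $L^2_T$-norm of $K(\lambda)$ is $|\lambda|^{-\alpha}$, so $\lambda\notin\Sigma$ if $|\lambda|>\rho$. Since $\Omega$ is connected, the analytic Fredholm theorem and (K2) show that $R$ is meromorphic with principal parts of finite rank. Every point of $\Sigma\cap\Omega$ is a pole of $R$, because $(I-KJ)^{-1}=I+RJ$.

It remains to exclude accumulation of eigenvalues at $(-\infty,0]$. Continue $\lambda^\alpha$ from the upper half-plane to the connected set $\{0<\arg\lambda<3\pi/2,\ |\im\lambda|<\omega\}$ and apply the analytic Fredholm theorem to $A(\lambda,\lambda^\alpha)$ there. This rules out accumulation at a negative number from above. The same argument works from below.

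At the origin we work on either $Y_0$ or $L^2_T$. Choose a finite-rank operator $U_1U_2$, factored through some $\C^m$, such that $A(0,0)+U_1U_2$ is invertible. Near $(0,0)$, $A$ is invertible exactly when
\[
d=\det\bigl(I_m-U_2(A+U_1U_2)^{-1}U_1\bigr)
\]
is nonzero. The Woodbury identity and Cramer's rule then give
\begin{equation}\label{eq_cramer}
A(\lambda,\zeta)^{-1}=G(\lambda,\zeta)/d(\lambda,\zeta)
\end{equation}
with $G$ and $d$ holomorphic near $(0,0)$. Since $\Sigma\cap\Omega$ is discrete, $d(\lambda,\lambda^\alpha)\not\equiv0$. By \eqref{eq_leading}, $|d(\lambda,\lambda^\alpha)|\ge c|\lambda|^\nu$ with $c>0$ for all small $\lambda\in\Omega$. This completes (b) and proves the first part of (c). If $0\notin\Sigma$, then $A^{-1}K_*$ is holomorphic in $(\lambda,\zeta)$ near $(0,0)$, which gives the second part.

Finally, in the limit of (d), Lemma \ref{lem_cont}(b) gives $\|K\|_{Y_0\to Y_0}\to0$ and, with (K2), $\|K\|_{Y_\alpha\to Y_0}=O(|\lambda|)$. A Neumann series in \eqref{eq_R} yields (d).
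\end{proof}

\section{Floquet Representation of All Solutions}\label{sec_floquet}

Let $\lambda_1,\dots,\lambda_M$, $M\ge0$, be the nonzero points of $\Sigma\cap S$, and let $m_j$ be the order of $\lambda_j$ as a pole of $R$. Fix $\varepsilon\in(0,\omega/2)$ so small that
\[
U=\{\lambda:\dist(\lambda,(-\infty,0])\le\varepsilon\}
\]
contains no $\lambda_j$. The Hankel contour $\partial U$ runs from $-\infty-i\varepsilon$ around the origin to $-\infty+i\varepsilon$.

\begin{theorem}[Fractional Floquet theorem]\label{thm_floquet}
Let $\alpha\in(0,1)$ and let $J$ be measurable, bounded and $T$-periodic.
\begin{enumerate}[label=(\alph*)]
\item For $\re\lambda\ge0$, taking Fourier coefficients of $p$ is a bijection from the solutions $e^{\lambda t}p(t)$, $p\in C_T$, of $\LW y=Jy$ onto the square-summable solutions of $\Hill_\infty(\lambda)\mathbf p=0$.
\item For every $y_0\in\B$ and every $t>0$, the solution of \eqref{eq_ivp} is
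\begin{equation}\label{eq_floquet}
y(t)=\sum_{j=1}^Me^{\lambda_jt}\sum_{l=0}^{m_j-1}t^l\,p_{j,l}(t)+y_{\mathrm c}(t),\qquad
y_{\mathrm c}(t)=\frac1{2\pi i}\int_{\partial U}e^{\lambda t}q(\lambda)(t)\dd\lambda ,
\end{equation}
where $q(\lambda)=R(\lambda)\hat h(\lambda)$ is $T$-periodic. The maps $y_0\mapsto p_{j,l}\in C_T$ are linear, bounded and of finite rank. For each $j$ there is a history in $X$ with $p_{j,m_j-1}\ne0$.
\item With $\nu$ from Proposition \ref{prop_R}, $|y_{\mathrm c}(t)|\le Ct^{\nu-\alpha}\|y_0\|_\infty$ for $t\ge2T$. If $0\notin\Sigma$, then
\begin{equation}\label{eq_tail}
|y_{\mathrm c}(t)-Q(t)h(t)|\le Ct^{-2\alpha}\|y_0\|_\infty,\qquad t\ge2T,
\end{equation}
where $Q$ is the unique continuous $T$-periodic matrix solution of $\LW Q=JQ+I$.
\end{enumerate}
\end{theorem}

The contour integral will be estimated with a standard lemma.

\begin{lemma}\label{lem_hankel}
Let $\gamma\in\R$, and let $F$ be holomorphic near $U\setminus(-\infty,0]$ with values in $Y_0$. Suppose that $\|F(\lambda)\|\le e^{T|\lambda|}$ on $\partial U$, and that $\|F(\lambda)\|\le|\lambda|^{\gamma-1}$ for $\lambda\in U$ with $|\arg\lambda|\le3\pi/4$. Then $\|\int_{\partial U}e^{\lambda t}F(\lambda)\dd\lambda\|\le Ct^{-\gamma}$ for $t\ge2T$.
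\end{lemma}

\begin{proof}
Keep the two half-lines to the left of $-\varepsilon\pm i\varepsilon$. Replace the rest of $\partial U$ by segments of the rays $\arg\lambda=\pm3\pi/4$, joined by an arc of radius $\varepsilon T/t$ through the right half-plane. The half-lines contribute $O(e^{-\varepsilon t/2})$ and the arc $O(t^{-\gamma})$. The segments contribute at most $2\int_{\varepsilon T/t}^\infty e^{-xt/\sqrt2}x^{\gamma-1}\dd x=Ct^{-\gamma}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_floquet}]
Part (a) follows from Lemma \ref{lem_symbol} with $\varphi=Jp$ and from Proposition \ref{prop_R}(a).

\emph{The representation.} By \eqref{eq_apriori}, the transform $\hat y$ of $y|_{(0,\infty)}$ exists for $\re\lambda>\rho$. Equation \eqref{eq_volterra} gives $\hat y=K(J\hat y+\hat h)$ there, that is, $\hat y=q$. By Lemma \ref{lem_cont} and Proposition \ref{prop_R}(b), $q$ is meromorphic on $\Omega$ with values in $Y_0$. For fixed $t>0$, the function $e^{\lambda t}q(\lambda)(t)$ keeps the period $i\omega$ by the identity theorem.

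Take $\sigma>\max\{\rho,\varepsilon\}$ and a large $x$. On the cylinder $\C/i\omega\Z$, apply the residue theorem to the region $\{-x<\re\lambda<\sigma\}\setminus U$. Its right boundary gives $y(t)$ by \eqref{eq_inversion}. On the boundary part with $\re\lambda=-x$, the integrand is $O(x^2e^{-xt})$ by Lemma \ref{lem_cont}(b) and Proposition \ref{prop_R}(d). The same bounds show that the integral over $\partial U$ converges. Letting $x\to\infty$ gives \eqref{eq_floquet}, where $l!\,p_{j,l}$ is the coefficient of $(\lambda-\lambda_j)^{-l-1}$ in $q$.

These coefficients are continuous functions by (K1), since $q-KJq=K\hat h$ is holomorphic at $\lambda_j$. They depend boundedly on $y_0$ by Lemma \ref{lem_cont}, and with finite rank by Proposition \ref{prop_R}(b).

\emph{Every exponent occurs.} Let $R_j\ne0$ be the leading Laurent coefficient of $R$ at $\lambda_j$, so that $(m_j-1)!\,p_{j,m_j-1}=R_j\hat h(\lambda_j)$. From $R=K+RJK$ we get $R_j=R_j(JK(\lambda_j))^{m_0}$. By (K3), $R_j$ extends boundedly to $L^1_T$. For the history $e^{\sigma t}v$ with $\sigma>0$, formulas \eqref{eq_diffusive} and \eqref{eq_cont} give
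\[
R_j\hat h(\lambda_j)=c_\alpha\int_0^\infty\frac{r^\alpha}{r+\sigma}\,R_j(\mathsf e_{\lambda_j+r}v)\dd r ,
\]
where $\|\mathsf e_{\lambda_j+r}\|_{L^1_T}\le C/(1+r)$. Suppose that this vanishes for all $\sigma$ and $v$. The Stieltjes transform is injective, so $R_j(\mathsf e_{\lambda_j+r}v)=0$ for all $r>0$ and all $v$. These functions span a dense subspace of $L^1_T$ by the Weierstrass approximation theorem. Hence $R_j=0$, a contradiction.

\emph{The contour integral.} By Lemma \ref{lem_cont}(a) and Proposition \ref{prop_R}(c), $\|q(\lambda)\|\le C|\lambda|^{\alpha-1-\nu}\|y_0\|_\infty$ near $0$ in the sector $|\arg\lambda|\le3\pi/4$. Lemma \ref{lem_hankel} gives the first bound in (c). If $0\notin\Sigma$, the same two results give
\[
q(\lambda)=R(0)\tilde h(\lambda)+R(0)h^\flat(0)+O\bigl(|\lambda|^{2\alpha-1}\|y_0\|_\infty\bigr)
\]
in that sector; here we used $\alpha>2\alpha-1$. By Lemma \ref{lem_symbol} and Proposition \ref{prop_R}(a), $Q$ exists, is unique, and is given by $Qv=R(0)v$ for $v\in\C^n$. The integral $\int_0^\infty r^{\alpha-1}|\lambda+r|^{-1}\dd r$ is bounded on $\partial U$. Fubini's theorem and Cauchy's formula therefore give $\frac1{2\pi i}\int_{\partial U}e^{\lambda t}\tilde h(\lambda)\dd\lambda=h(t)$. The term $R(0)h^\flat(0)$ does not depend on $\lambda$ and contributes zero. Lemma \ref{lem_hankel} with $\gamma=2\alpha$, applied to the remainder, proves \eqref{eq_tail}.
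\end{proof}

For bounded $J$, part (a) contains \cite[Theorem 4]{Haacker}, removes its assumptions on the Fourier series of $J$ and $p$, and adds the converse. Taking a constant history in (b) gives the form of the solutions of the Caputo system.

\begin{remark}[Eigenvalues in the left half-plane]
It is observed in \cite{Haacker} that the Hill problem can have eigenvalues with $\re\lambda<0$, to which no Floquet solution belongs. Theorem \ref{thm_floquet}(b) explains those in $\Omega$: they are the exponents of transients, which occur together with $y_{\mathrm c}$. For constant $J$ this corresponds to the familiar splitting of the Mittag-Leffler function into a residue and a Hankel integral \cite{Gorenflo}.
\end{remark}

\begin{remark}[Forcing during one period]\label{rem_forced}
Let $\xi$ be bounded, measurable and zero outside $(0,T]$. Let $y_\xi=\Int^\alpha(Jy_\xi+\xi)$ be the solution of $\LW y=Jy+\xi$ with zero history. Then $\hat y_\xi=R\hat\xi$, where $\hat\xi(\lambda)(t)=Te^{-\lambda t}\xi(t)$ on $(0,T]$. This function is entire in $\lambda$ and bounded by $Te^{T|\lambda|}\|\xi\|_\infty$. By Proposition \ref{prop_R}(d), the proof of \eqref{eq_floquet} applies to $y_\xi$ for $t>T$, with $q=R\hat\xi$.
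\end{remark}

\section{Stability of Fractional-Order Time-Periodic Systems}\label{sec_stab}

For $\lambda\in\Omega$, the derivative $D'(\lambda)$ has the multipliers $\alpha(\lambda+ik\omega)^{\alpha-1}$. It is thus convolution with $\alpha\hat g_{1-\alpha}(\lambda)$, and is holomorphic as a bounded operator on $L^2_T$ and on $Y_0$. Integrating $\alpha g_{1-\alpha}^\flat$ from $0$ to $\lambda$ gives, in the operator norm of either space,
\begin{equation}\label{eq_expand}
L(\lambda)-L(0)=\lambda^\alpha P+\lambda D_1+O(|\lambda|^2).
\end{equation}
Here $D_1$ has the multipliers $\alpha(ik\omega)^{\alpha-1}$ for $k\ne0$, and $0$ for $k=0$. Both scales in \eqref{eq_expand} enter the stability criterion.

\begin{theorem}[Stability criteria]\label{thm_stab}
Let $\alpha\in(0,1)$ and let $J$ be measurable, bounded and $T$-periodic.
\begin{enumerate}[label=(\alph*)]
\item System \eqref{eq_ivp} is asymptotically stable if and only if no Hill eigenvalue has $\re\lambda\ge0$. In that case $|y(t)|\le C(1+t)^{-\alpha}\|y_0\|_\infty$, and $\limsup_{t\to\infty}t^\alpha|y(t)|>0$ for every nonzero constant history.
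\item System \eqref{eq_ivp} is stable if and only if the following three conditions hold.
\begin{enumerate}[label=(S\arabic*),itemsep=0pt]
\item No Hill eigenvalue has $\re\lambda>0$.
\item For every purely imaginary $\lambda_0\in S\setminus\{0\}$, no nonzero $p\in\ker L(\lambda_0)$ satisfies $D'(\lambda_0)p\in\ran L(\lambda_0)$.
\item No nonzero $p\in\ker L(0)$ satisfies both $Pp\in\ran L(0)$ and $D_1p\in\ran L(0)+\C^n$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Theorem \ref{thm_floquet}(a), an eigenvalue with $\re\lambda\ge0$ gives a solution with bounded history that does not tend to zero. If there is no such eigenvalue, the sum in \eqref{eq_floquet} decays exponentially, and \eqref{eq_h}, \eqref{eq_apriori} and \eqref{eq_tail} give the bound. For a constant history $v\neq0$ we obtain $y(t)=g_{1-\alpha}(t)Q(t)v+O(t^{-2\alpha})$. The periodic function $Qv$ is not zero, since $L(0)Qv=v$.

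(b) \emph{Sufficiency.} Decompose $L^2_T=Z_0\oplus Z_1\oplus Z_2$ orthogonally, with $Z_0=\ran L(0)$ and $Z_0\oplus Z_1=\ran L(0)+\C^n$. The corresponding projections satisfy $\Pi_1L(0)=\Pi_2L(0)=0$ and $\Pi_2P=0$. Put $W(\lambda)=\Pi_0+\lambda^{-\alpha}\Pi_1+\lambda^{-1}\Pi_2$. By \eqref{eq_expand},
\[
W(\lambda)L(\lambda)\longrightarrow L_*=L(0)+\Pi_1P+\Pi_2D_1\qquad(\lambda\to0,\ \lambda\in\Omega)
\]
in the norm of operators $H^\alpha_T\to L^2_T$. The operator $L_*$ is Fredholm of index zero. Its three summands have orthogonal ranges, so (S3) says precisely that it is injective. Hence $L_*$ is invertible, and $R=(WL)^{-1}W$ satisfies
\begin{equation}\label{eq_Rbounds}
\|R(\lambda)\|\le C|\lambda|^{-1},\qquad\|R(\lambda)v\|\le C|\lambda|^{-\alpha}|v|\quad(v\in\C^n)
\end{equation}
in $L^2_T$ for small $\lambda\in\Omega$. By Proposition \ref{prop_R}(e), these bounds also hold from $Y_\alpha$ to $Y_0$. Thus $q=R\tilde h+Rh^\flat=O(|\lambda|^{-1}\|y_0\|_\infty)$ in the sector $|\arg\lambda|\le3\pi/4$. Lemma \ref{lem_hankel} with $\gamma=0$ gives $|y_{\mathrm c}(t)|\le C\|y_0\|_\infty$ for $t\ge2T$.

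At a purely imaginary $\lambda_j$, let $\Pi$ be the orthogonal projection onto $\ran L(\lambda_j)$ and put $W=\Pi+(\lambda-\lambda_j)^{-1}(I-\Pi)$. Then $WL$ tends to $L(\lambda_j)+(I-\Pi)D'(\lambda_j)$, which is invertible by (S2). As before, $R=O(|\lambda-\lambda_j|^{-1})$, so $m_j=1$. With (S1), every term of the sum in \eqref{eq_floquet} is bounded by $C\|y_0\|_\infty$. The interval $[0,2T]$ is covered by \eqref{eq_apriori}.

\emph{Necessity.} Let the system be stable. Then (S1) follows from Theorem \ref{thm_floquet}(a). Let $\lambda=\lambda_0+\sigma$ with $\re\lambda_0=0$ and $0<\sigma\le1$. For $\varphi\in Y_0$, apply Remark \ref{rem_forced} to $\xi(t)=T^{-1}e^{\lambda t}\varphi(t)$ on $(0,T]$. The solution $y_\xi$ is bounded by $C\|\varphi\|_\infty$ up to time $T$, and hence for all times by stability. The identity $\hat y_\xi=R\hat\xi$ therefore extends to the open right half-plane, with $\hat y_\xi$ given by its series. Since $\hat\xi(\lambda)=\varphi$, this and Proposition \ref{prop_R}(e) yield
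\begin{equation}\label{eq_nec1}
\|R(\lambda_0+\sigma)\|_{Y_\alpha\to Y_0}\le C/\sigma .
\end{equation}
For a constant history $v$, stability likewise gives $\|\hat y(\sigma)\|_{Y_0}\le C|v|/\sigma$. Here $\hat y(\sigma)=\sigma^{\alpha-1}R(\sigma)v+R(\sigma)h^\flat(\sigma)$. Using \eqref{eq_nec1} for the last term, we find
\begin{equation}\label{eq_nec2}
\|R(\sigma)v\|_{Y_0}\le C\sigma^{-\alpha}|v| .
\end{equation}

Suppose that $\lambda_0\ne0$ lies in $S$, that $L(\lambda_0)p=0$, and that $L(\lambda_0)u=-D'(\lambda_0)p$. By Proposition \ref{prop_R}(a), $p,u\in C_T$. Thus $L(\lambda_0+\sigma)(p+\sigma u)=O(\sigma^2)$ in $Y_0$. By \eqref{eq_nec1}, $p+\sigma u=O(\sigma)$, so $p=0$. This is (S2).

Suppose that $L(0)p=0$, $L(0)u=-Pp$ and $L(0)w=v-D_1p$ with $v\in\C^n$. Again $p,u,w\in C_T$, and \eqref{eq_expand} gives
\[
L(\sigma)(p+\sigma^\alpha u+\sigma w)=\sigma v+\sigma^{2\alpha}Pu+O(\sigma^{1+\alpha})\quad\text{in }Y_0 .
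\]
Apply $R(\sigma)$, using \eqref{eq_nec2} for the two constant functions and \eqref{eq_nec1} for the remainder. This gives $p+\sigma^\alpha u+\sigma w=O(\sigma^{1-\alpha}+\sigma^\alpha)$. Hence $p=0$, which is (S3).
\end{proof}

\begin{remark}[The condition at the branch point]
Condition (S2) is the usual absence of Jordan chains, whereas (S3) has a different structure. Let $\ker L(0)$ be spanned by $p$, and let $p^*$ span the orthogonal complement of $\ran L(0)$. If $p^*$ has nonzero mean, then (S3) reads $\langle Pp,Pp^*\rangle\ne0$. If $p^*$ has zero mean, it reads $\langle D_1p,p^*\rangle\ne0$.
\end{remark}

Define the monodromy operator $\Phi_T:\B\to\B$ by $(\Phi_Ty_0)(\tau)=y(T+\tau)$. Its spectrum contains the unstable multipliers, but does not distinguish stability from asymptotic stability.

\begin{proposition}[Floquet multipliers]\label{prop_mono}
The spectrum of $\Phi_T$ is the union of the closed unit disk and the finite set of eigenvalues $\{e^{\lambda_jT}:\re\lambda_j>0\}$.
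\end{proposition}

\begin{proof}
For $J=0$ the monodromy operator has norm at most one. The difference between $\Phi_T$ and this operator is given by $\Int^\alpha(Jy)$ on $[0,T]$, and is compact by the Arzel\`a-Ascoli theorem. So a number $\mu$ with $|\mu|>1$ belongs to the spectrum only if it is an eigenvalue. By uniqueness of solutions, $\Phi_Ty_0=e^{\lambda T}y_0$ holds exactly when $e^{-\lambda t}y(t)$ is $T$-periodic on $\R$. Theorem \ref{thm_floquet}(a) now identifies these eigenvalues.

Let $|\mu|<1$, and let $u\in\B$ be nonzero and vanish on $(-\infty,-T]$. If $(\mu-\Phi_T)y_0=u$, then $y_0(\tau+T)=\mu y_0(\tau)$ for $\tau\le-T$. This forces $\|y_0\|_\infty\le|\mu|\|y_0\|_\infty$, so $y_0=0$ and $u=0$, a contradiction. Hence the spectrum contains the open unit disk and its closure.
\end{proof}

Asymptotic stability can always be certified by a finite section $\Hill_N(\lambda)$, formed from the blocks with $|j|,|k|\le N$. For $N$ so large that $\gamma_N=((N+\frac12)\omega)^\alpha>\|J\|_\infty$, put $\delta_N=\|J\|_\infty^2/(\gamma_N-\|J\|_\infty)$.

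\begin{proposition}[Truncated Hill matrix]
System \eqref{eq_ivp} is asymptotically stable if and only if, for some such $N$, the smallest singular value of $\Hill_N(\lambda)$ exceeds $\delta_N$ on the compact set $\Lambda=\{\re\lambda\ge0,\ |\im\lambda|\le\omega/2,\ |\lambda|\le\rho\}$. In that case the inequality holds for all large $N$.
\end{proposition}

\begin{proof}
For $\lambda\in\Lambda$, the block of $L(\lambda)$ with indices $|j|,|k|>N$ has an inverse of norm at most $(\gamma_N-\|J\|_\infty)^{-1}$. Its Schur complement $S_N(\lambda)$ therefore satisfies $|S_N(\lambda)+\Hill_N(\lambda)|\le\delta_N$. If the stated inequality holds, then $S_N$, and hence $L$, is invertible on $\Lambda$. Proposition \ref{prop_R}(b) and Theorem \ref{thm_stab}(a) give asymptotic stability.

Conversely, if the system is asymptotically stable, then $L$ is continuous and invertible on $\Lambda$, so $\|R\|_{L^2_T\to L^2_T}\le C$ there. Since $S_N^{-1}$ is a diagonal block of $R$, the smallest singular value of $\Hill_N$ is at least $1/C-\delta_N$. Finally, $\delta_N\to0$.
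\end{proof}

The linear theory also justifies linearization along periodic solutions.

\begin{corollary}[Nonlinear systems]\label{cor_nonlinear}
Let $f:\R\times\R^n\to\R^n$ be $T$-periodic in $t$, and let $f$, $\partial_xf$ and $\partial_x^2f$ be continuous. Let $x_{\mathrm p}$ be a $T$-periodic solution of $\LW x=f(t,x)$, and put $J(t)=\partial_xf(t,x_{\mathrm p}(t))$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If no Hill eigenvalue has $\re\lambda\ge0$, then for small real $y_0\in\B$ the solution with history $x_{\mathrm p}+y_0$ is global and satisfies $|x(t)-x_{\mathrm p}(t)|\le C(1+t)^{-\alpha}\|y_0\|_\infty$.
\item If some Hill eigenvalue has $\re\lambda>0$, then $x_{\mathrm p}$ is Lyapunov unstable with respect to the supremum norm of the history.
\end{enumerate}
\end{corollary}

\begin{proof}
The difference $y=x-x_{\mathrm p}$ solves $\LW y=Jy+\mathcal N(t,y)$. Here $\mathcal N(t,0)=0$, and $\mathcal N(t,\cdot)$ has Lipschitz constant at most $C\delta$ on the ball $|y|\le\delta\le1$.

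(a) In Remark \ref{rem_forced} we have $q(\lambda)=q(0)+O(|\lambda|^\alpha\|\xi\|_\infty)$. Lemma \ref{lem_hankel} gives $|y_\xi(t)|\le C(1+t)^{-1-\alpha}\|\xi\|_\infty$. Split the forcing $\mathcal N(t,y(t))$ into periods and use
\[
\sum_{0\le m\le t/T}(1+t-mT)^{-1-\alpha}(1+mT)^{-\alpha}\le C(1+t)^{-\alpha}.
\]
As long as $|y|\le\delta$, the quantity $\eta(t)=\sup_{0\le s\le t}(1+s)^\alpha|y(s)|$ then satisfies $\eta\le C\|y_0\|_\infty+C\delta\eta$. Choose $\delta$ with $C\delta\le\frac12$ and take $2C\|y_0\|_\infty<\delta$. Then $\eta\le2C\|y_0\|_\infty$, so the solution stays inside the ball and is global.

(b) Let $\sigma>0$ be the largest real part of an eigenvalue. By Remark \ref{rem_forced}, Proposition \ref{prop_R}(c) and Lemma \ref{lem_hankel}, $|y_\xi(t)|\le Ce^{3\sigma t/2}\|\xi\|_\infty$. Summing the responses to all past periods therefore defines a solution operator $\mathcal G$ of $\LW y=Jy+\xi$ on $(-\infty,0]$, which is bounded in the norm $\|\xi\|_*=\sup_{t\le0}e^{-2\sigma t}|\xi(t)|$.

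Let $u\not\equiv0$ be the real or imaginary part, on $(-\infty,0]$, of a Floquet solution with $\re\lambda=\sigma$. For small $\delta$, the map $w\mapsto\mathcal G\mathcal N(\cdot,\delta u+w)$ is a contraction of the ball $\|w\|_*\le\delta$, and its fixed point satisfies $\|w\|_*\le C\delta^2$. So $y=\delta u+w$ solves the nonlinear equation on $(-\infty,0]$, tends to zero at $-\infty$, and is nonzero at some time $t_*$. The histories $y(\cdot-mT)$ tend to zero in $\B$ as $m\to\infty$, while their solutions take the value $y(t_*)$ at time $t_*+mT$.
\end{proof}

\section{Comparison with Caputo and First-Order Systems}\label{sec_compare}

The fundamental matrix of the Caputo system with lower bound $s$ is the solution of
\[
\Psi_s(t)=I+\int_s^tg_\alpha(t-\tau)J(\tau)\Psi_s(\tau)\dd\tau,\qquad t>s .
\]
For constant $J$, and also for $\alpha=1$, stability does not depend on $s$. For LTP-FODEs it can.

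\begin{theorem}\label{thm_caputo}\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item System \eqref{eq_ivp} is asymptotically stable if and only if $\Psi_s(t)\to0$ as $t\to\infty$ for every $s\in[0,T]$.
\item For every $\alpha\in(0,1)$ and $T>0$ there are $b_0>0$ and $\theta\in\R$ such that, for
\begin{equation}\label{eq_rot}
J(t)=I+b_0\begin{pmatrix}\cos(\omega t+\theta)&-\sin(\omega t+\theta)\\ \sin(\omega t+\theta)&\cos(\omega t+\theta)\end{pmatrix},
\end{equation}
we have $\Psi_0(t)=O(t^{-\alpha})$, while \eqref{eq_ivp} has a solution $e^tp(t)$ with $0\ne p\in C_T$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) A translation of $J$ does not change $\Sigma$. So asymptotic stability implies $\Psi_s(t)\to0$ for every $s$, by Theorem \ref{thm_stab}(a).

Conversely, let all $\Psi_s$ tend to zero. Let $\lambda_0\in S$ with $\re\lambda_0\ge0$, and let $p\in\ker L(\lambda_0)$. We must show that $p=0$. Write $\lambda=\lambda_0+\sigma$ with small $\sigma>0$, and $A=A(\lambda,\lambda^\alpha)$. Extended by zero, $\Psi_s$ solves $\Psi_s=\Int^\alpha(J\Psi_s+g_{1-\alpha}(\cdot-s)I)$. Transforming this equation and continuing to $\re\lambda>0$ gives, column by column,
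\[
e^{\lambda s}\hat\Psi_s(\lambda)=A^{-1}\kappa_\lambda(\cdot-s)I,\qquad
\kappa_\lambda(t)=\lambda^{\alpha-1}+\sum_{k\ne0}\frac{e^{ik\omega t}}{\lambda+ik\omega}.
\]
Regard $\Xi(\sigma):s\mapsto\sigma e^{\lambda s}\hat\Psi_s(\lambda)$ as an element of $C([0,T];L^2_T)$. Since $\Psi_s(t)\to0$, the series defining the transform shows that $\Xi(\sigma)(s)\to0$ as $\sigma\downarrow0$, for each $s$.

This convergence is uniform in $s$. If $\lambda_0\ne0$, then $\Xi$ is meromorphic at $\sigma=0$. If $\lambda_0=0$, then by \eqref{eq_cramer} it is a quotient of two functions to which \eqref{eq_leading} applies. In both cases $\Xi(\sigma)=\sigma^\gamma(\Xi_0+o(1))$ in $C([0,T];L^2_T)$, with $\Xi_0\ne0$. Evaluation at a point where $\Xi_0(s)\ne0$ forces $\gamma>0$.

Now define $w$ by its Fourier coefficients
\[
w_k=\sigma^{-1}(\lambda+ik\omega)^{1-\alpha}\bigl[(\lambda+ik\omega)^\alpha-(\lambda_0+ik\omega)^\alpha\bigr]p_k .
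\]
We have $|w_k|\le C|p_k|$ by the mean value inequality, except for $\lambda_0=0$ and $k=0$, where $w_0=p_0$. So $w$ stays bounded in $L^2_T$. By construction, $\sigma\kappa_\lambda*w=K_*(\lambda)L(\lambda)p=Ap$. Hence
\[
p=\frac1T\int_0^T\Xi(\sigma)(s)\,w(s)\dd s\longrightarrow0\qquad(\sigma\downarrow0).
\]

(b) Identify $\R^2$ with $\C$. Then \eqref{eq_rot} becomes the scalar coefficient $J(t)=1+be^{i\omega t}$ with $b=b_0e^{i\theta}\ne0$, and we apply the theory to this scalar equation. Its Hill problem reads
\[
\bigl((\lambda+ik\omega)^\alpha-1\bigr)p_k=b\,p_{k-1},\qquad k\in\Z .
\]
If none of the factors on the left vanishes, every nonzero solution is unbounded as $k\to-\infty$. In $S$ a factor vanishes only for $\lambda=1$. For this value the kernel is spanned by the sequence with $p_k=0$ for $k<0$ and $p_k=b^k\prod_{j=1}^k((1+ij\omega)^\alpha-1)^{-1}$ for $k\ge0$. Thus $\Sigma\cap S=\{1\}$, and $e^tp(t)$ is a solution.

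Let $z$ be the Caputo solution with $z(0)=1$. Its Laplace transform satisfies $(\lambda^\alpha-1)\tilde z(\lambda)=\lambda^{\alpha-1}+b\tilde z(\lambda-i\omega)$. Iteration for large $\re\lambda$ gives
\[
\tilde z(\lambda)=\sum_{m\ge0}\frac{b^m(\lambda-im\omega)^{\alpha-1}}{\prod_{j=0}^m\bigl((\lambda-ij\omega)^\alpha-1\bigr)} .
\]
This series is meromorphic for $\re\lambda>0$. At $\lambda=1$ it has at most a simple pole, with residue $\mathcal W(b)/\alpha$, where
\[
\mathcal W(b)=\sum_{m\ge0}c_mb^m,\qquad c_m=\frac{(1-im\omega)^{\alpha-1}}{\prod_{j=1}^m\bigl((1-ij\omega)^\alpha-1\bigr)} .
\]
If $\hat z$ has a pole at $1$, its leading Laurent coefficient lies in $\ker(I-K(1)J)$ and is therefore a nonzero multiple of $p$. Since $Pp=1$, the function $\tilde z=P\hat z$ then has a pole as well. Consequently, if $\mathcal W(b)=0$, the sum in \eqref{eq_floquet} vanishes for $z$, and \eqref{eq_tail} gives $z(t)=O(t^{-\alpha})$. All Caputo solutions with lower bound zero are complex multiples of $z$. As $\mathcal W(0)=1$, it only remains to show that $\mathcal W$ has a zero.

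Since $-\log|c_m|\sim\alpha m\log m$, the function $\mathcal W$ is entire of order $1/\alpha$. Suppose that it has no zero. By Hadamard's factorization theorem, it is the exponential of a polynomial whose degree is $d=1/\alpha$. Differentiation gives
\[
mc_m=\sum_{j=1}^da_jc_{m-j}\qquad(m\ge d)
\]
with constants $a_j$ and $a_d\ne0$. After division by $c_m$, this says that
\[
d+\frac{i(x-1)}{\omega}=\sum_{j=1}^da_j\,\frac{(x-i(d-j)\omega)^{\alpha-1}}{(x-id\omega)^{\alpha-1}}\prod_{l=0}^{j-1}\bigl((x-i(d-l)\omega)^\alpha-1\bigr)
\]
at the points $x=1-i(m-d)\omega$. Both sides are holomorphic for $\re x>0$. For large $|x|$ they are functions of $x^{-1/d}$ that are meromorphic at $0$. They agree along a sequence tending to infinity, hence for all $\re x>0$. But as $x\downarrow0$, the term $j=d$ behaves like a nonzero multiple of $x^{\alpha-1}$, while all other terms stay bounded. This is a contradiction.
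\end{proof}

A first-order system has at most $n$ groups of Floquet exponents. The last theorem shows that no bound in terms of $n$ holds for $\alpha<1$, already for planar systems with off-diagonal coefficients.

\begin{theorem}\label{thm_many}
Let $\alpha\in(0,1)$, $T>0$ and $0<\sigma_1<\dots<\sigma_m$. There are real $T$-periodic functions $a,c\in C^\infty(\R)$ such that the system with
\[
J(t)=\begin{pmatrix}0&a(t)\\c(t)&0\end{pmatrix}
\]
has a nonzero Floquet solution with exponent $\sigma_j$ for each $j=1,\dots,m$.
\end{theorem}

\begin{proof}
Put $z_j=e^{-\sigma_jT}$ and $G_j(s)=\sum_{k\ge0}z_j^kg_\alpha(s+kT)$. With respect to $\mathrm ds$, the kernel of $K(\sigma_j)$ on $(0,T)$ is $\kappa_j(s)=e^{-\sigma_js}G_j(s)$. We first show that the functions
\[
\varphi_j(s)=\kappa_j(T-s)\kappa_j(s)=z_jG_j(T-s)G_j(s)
\]
are linearly independent on $(T/3,2T/3)$. A relation $\sum_j\beta_j\varphi_j=0$ extends holomorphically to $\im s>0$. For $k\ge0$, multiply it by $(s+kT)^{1-\alpha}$ and let $s\to-kT$. This gives
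\[
0=\sum_j\beta_jz_j^{k+1}G_j((k+1)T)=\sum_j\beta_j\sum_{l>k}z_j^lg_\alpha(lT).
\]
Subtracting consecutive equations yields $\sum_j\beta_jz_j^l=0$ for all $l\ge1$. The $z_j$ are distinct and nonzero, so all $\beta_j$ vanish.

We can therefore choose real $a_1,\dots,a_m\in C_c^\infty(T/3,2T/3)$ with $\int\varphi_ja_l\dd s=\delta_{jl}$. Also fix a real $\chi\in C_c^\infty(0,1)$ with integral one. For $\eta\in[\frac12,\frac32]^m$ and $0<\delta<T/4$, define $a=\sum_l\eta_la_l$ and $c(t)=\delta^{-1}\chi(t/\delta)$ on $[0,T]$, and extend both periodically. Consider the operators on $C[0,1]$ given by
\[
(B_ju)(x)=\int_0^1\int_{T/3}^{2T/3}\kappa_j(T+\delta x-s)\,a(s)\,\kappa_j(s-\delta x')\dd s\ \chi(x')u(x')\dd x' .
\]
Suppose that $B_ju=u\ne0$. Put $p^{(2)}=K(\sigma_j)\bigl(c\,u(\cdot/\delta)\bigr)$ and $p^{(1)}=K(\sigma_j)(ap^{(2)})$. Then $p^{(1)}(\delta x)=u(x)$. So $p=(p^{(1)},p^{(2)})^\top$ is a nonzero solution of $p=K(\sigma_j)Jp$, and Theorem \ref{thm_floquet}(a) gives the required Floquet solution.

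It remains to choose $\eta$ and $\delta$ so that every $B_j$ has the eigenvalue $1$. As $\delta\to0$, $B_j$ converges in norm, uniformly in $\eta$, to the rank-one operator $u\mapsto\eta_j\int_0^1\chi u\dd x$. For small $\delta$, $B_j$ thus has exactly one spectral point $\mu_j(\eta)$ with $|\mu_j(\eta)-\eta_j|\le\frac14$, and this point is a simple eigenvalue that depends continuously on $\eta$. It is real because $B_j$ is real. The map $\eta\mapsto\eta-\mu(\eta)+(1,\dots,1)$ sends $[\frac12,\frac32]^m$ into itself. By Brouwer's theorem it has a fixed point, and there $\mu_j(\eta)=1$ for all $j$.
\end{proof}

\section{Conclusion and Open Questions}\label{sec_outlook}

For LTP-FODEs of order $\alpha\in(0,1)$ with bounded coefficients, the inverse of the Hill matrix describes every solution with bounded continuous history. Its poles give the exponential terms. Its branch cut gives a remainder of at most polynomial growth, which decays algebraically with a periodic profile when $0\notin\Sigma$. Table \ref{tab} collects the consequences for stability.

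\begin{table}[ht]
\centering
\caption{Behavior of system \eqref{eq_ivp} according to the position of the Hill eigenvalues.}\label{tab}
\medskip
\begin{tabular}{l|l}\hline
Hill eigenvalues & Behavior\\\hline
none with $\re\lambda\ge0$ & asymptotically stable, sharp rate $t^{-\alpha}$\\
$\max\re\lambda=0$, (S2) and (S3) hold & stable, not asymptotically stable\\
$\max\re\lambda=0$, (S2) or (S3) fails & unstable, at most polynomial growth\\
$\max\re\lambda>0$ & exponentially unstable\\\hline
\end{tabular}
\end{table}

The following questions are not settled here.
\begin{enumerate}
\item By Theorem \ref{thm_many}, the dimension does not bound the number of Floquet exponents. How fast can this number grow with $T^\alpha\|J\|_\infty$?
\item If the components have different orders, the expansion \eqref{eq_expand} contains several fractional scales. What replaces condition (S3)?
\item Corollary \ref{cor_nonlinear} does not cover the case $\max\re\lambda=0$. Which nonlinear terms decide the stability of a forced periodic solution when a pair of exponents lies on the imaginary axis?
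\end{enumerate}

\appendix
\section{Proof of Lemma \ref{lem_cont}}\label{app}

\begin{proof}[Proof of Lemma \ref{lem_cont}]
For $\re\lambda>0$, formula \eqref{eq_cont} follows by summing a geometric series under the integral. If $\dist(w,i\omega\Z)\ge\varepsilon$, then $|1-e^{-wT}|\ge c_\varepsilon\max\{1,e^{-T\re w}\}$ with $c_\varepsilon>0$. For $0<t\le T$ this gives
\begin{equation}\label{eq_ebound}
|\mathsf e_w(t)|\le C_\varepsilon\min\bigl\{e^{-t\re w},e^{(T-t)\re w}\bigr\},\qquad
\|\mathsf e_w\|_{L^1_T}\le\frac{C_\varepsilon}{1+|\re w|}.
\end{equation}
Suppose that the half-line $\lambda+[0,\infty)$ has distance at least $\varepsilon$ from $i\omega\Z$. This holds in the region of (b), and with a suitable $\varepsilon$ on every compact subset of $\Omega$. With $x=\max\{0,-\re\lambda\}$, the first bound in \eqref{eq_ebound} gives
\[
\int_0^\infty|\mathsf e_{\lambda+r}(t)|\,r^{\beta-1}\dd r
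\le C_\varepsilon\Bigl(\int_0^xr^{\beta-1}\dd r+\int_x^\infty(r-x)^{\beta-1}e^{-t(r-x)}\dd r\Bigr)
\le C_\varepsilon\bigl(x^\beta+t^{-\beta}\bigr).
\]
So \eqref{eq_cont} is holomorphic on $\Omega$ for each $t$ and locally bounded in $Y_\beta$. By Cauchy's estimates it is holomorphic with values in $Y_\beta$. The same bound proves the first assertion of (b). For the second, use \eqref{eq_ebound} and split the integral at $x/2$ and $2x$:
\[
\|\hat u(\lambda)\|_{L^1_T}\le C_\varepsilon\int_0^\infty\frac{r^{\beta-1}}{1+|r-x|}\dd r\le C_\varepsilon x^{\beta-1}\log(1+x),\qquad x\ge1 .
\]

For (a), define
\[
u^\flat(\lambda)=\int_0^\infty\Bigl(\mathsf e_{\lambda+r}-\frac1{\lambda+r}\Bigr)\psi(r)\dd r .
\]
The function $\mathsf e_w(t)-1/w$ is holomorphic for $|\im w|<\omega$, since its singularity at $w=0$ is removable. Let $\lambda$ range over a compact subset of this strip. The bracket is then bounded for bounded $r$, and is at most $C(e^{-rt}+1/r)$ for large $r$. Hence $|u^\flat(\lambda)(t)|\le Ct^{-\beta}$, and $u^\flat$ is holomorphic with values in $Y_\beta$ as before. Finally, $|\lambda+r|\ge c(|\lambda|+r)$ with $c>0$ for $|\arg\lambda|\le3\pi/4$, which gives $|\tilde u(\lambda)|\le C|\lambda|^{\beta-1}$.
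\end{proof}

\end{document}
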